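# Information Loss and Pushdown Decompressors: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allowing finite-state decompressors to lose information does not improve the optimal decompression ratio of any sequence. This paper shows that loss does help deterministic pushdown decompressors, and determines by how much.

There is a normal binary sequence on which such machines achieve ratios arbitrarily close to 1/2 while losing arbitrarily little information per output symbol. Yet no such machine that loses only $o(n)$ bits in producing $n$ symbols achieves a ratio below 1, even if information left on its stack is not counted as lost. No information lossless deterministic pushdown compressor achieves a ratio below 1 on this sequence either. On no binary sequence does loss improve the optimal pushdown decompression ratio by more than a factor of two.

## 1 Introduction

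Does a decompressor ever need to forget? A machine that produces the same output from many programs appears to waste its programs, since only the shortest is of any use. For finite-state machines this appearance is correct. Doty and Moser [8] showed that the optimal decompression ratio of a sequence $S$ equals its finite-state dimension $\dim_{\mathrm{FS}}(S)$ [7], whether or not the decompressors are required to be *information lossless (IL)*. They note that a closely related result is due to Sheinwald, Lempel, and Ziv [16].

We give the decompressor a stack and ask two questions.

1. Can lossy pushdown decompressors outperform all IL pushdown decompressors on some sequence, and if so, by how much?
2. How much information must be lost to obtain this advantage?

To make the second question precise, we say that a machine has *loss rate* at most $\alpha$ if an output of length $n$, together with the final state and the entire final stack, leaves at most $2^{\alpha n+o(n)}$ possibilities for the program. Loss rate 0 is a much weaker requirement than being IL. Let $\mathrm{dec}_\alpha(S)$ be the optimal ratio achieved on $S$ by deterministic pushdown decompressors of loss rate at most $\alpha$. Our main result gives, by a probabilistic construction, a normal binary sequence $S$ with

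$$\mathrm{dec}_0(S)=1\qquad\text{and}\qquad \mathrm{dec}_\alpha(S)=\tfrac12\quad\text{for every }\alpha>0. \tag{1.1}$$

On this sequence, sublinear loss is useless, and every positive rate of loss gives the full advantage. A short complementary argument shows that $\mathrm{dec}_\infty\geq\frac12\dim_{\mathrm{FS}}$ on all sequences, so the factor in (1.1) is the largest possible. IL pushdown *compressors* also fail on $S$. The equivalence between compression and unrestricted decompression therefore does not survive the addition of a stack.

The sequence is a concatenation of strings $xy^R$, where $y$ differs from $x$ by relatively few insertions and deletions. A lossy machine pushes $x$ and then pops it under the direction of a short edit script, which it forgets. A lossless machine must let the output determine how $x$ and $y$ are aligned. It is hard to defeat because it need not discover this alignment online, and it may be unable to produce some strings at all, so there is no single computation against which to diagonalize.

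Instead, we show that all computations following an alignment for long pass through a bounded set of checkpoints. Between checkpoints we insert new material, whose alignment is avoided by a prescribed collection of computations. Other computations may arise that follow it. If this happened at every one of many sites, however, we could assemble too many computations with the same output. Repeating the insertion yields alignments that no computation follows for more than a small fraction of their length.

Earlier work compares a stack with other resources. Doty and Nichols [9] separated pushdown from finite-state gamblers by a factor of two. Becher, Carton, and Heiber [3] compressed a normal sequence with a nondeterministic pushdown transducer, and Carton and Perifel [5] did so deterministically. IL pushdown compressors are compared with the Lempel-Ziv algorithm in [2, 14], and pushdown predictors are separated from finite-state predictors in [6]. To our knowledge, lossy and lossless pushdown decompressors have not been compared.

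Information loss corresponds to ambiguity of grammars. The closest results in that setting are Wich's study of exponential ambiguity [18] and the size lower bounds for unambiguous grammars of Mengel and Vinall-Smeeth [15]. Lower bounds of that kind concern grammars that generate a given language exactly. The grammars that we must defeat may generate any language, may be subexponentially ambiguous, and need only save some positive fraction of the length.

## 2 Preliminaries

### 2.1 Notation

We work over $\Sigma=\{0,1\}$, with empty string $\lambda$. For a string or sequence $x$, we write $x[i..j]$ for the letters in positions $i$ through $j$, counting from 0, and $x\upharpoonright n=x[0..n-1]$. The reversal of a string $x$ is $x^R$, and $\oplus$ is bitwise addition modulo 2. Logarithms are binary, and $H$ is the binary entropy function. For $\epsilon\le 1/2$, an $n$-element set has at most $2^{H(\epsilon)n}$ subsets of size at most $\epsilon n$. The *density* of $E$ in a finite set $\Omega$ is $|E\cap\Omega|/|\Omega|$.

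We use two probabilistic inequalities.

- *Concentration* [17, Proposition 2.1.1]. If $E\subseteq\Sigma^h$ has density $\beta>0$, then the strings at Hamming distance at least $\rho$ from $E$ have density at most $\beta^{-1}e^{-\rho^2/(4h)}$.
- *Finner's inequality* [10]. Suppose that each of the events $E_1,\dots,E_r$ is determined by a subfamily of a family of independent random variables, and that no variable is in more than two of these subfamilies. Then $\Pr[\bigcap_i E_i]\le\prod_i\Pr[E_i]^{1/2}$.

### 2.2 Pushdown Compression and Decompression

A *pushdown transducer (PDT)* is a tuple $T=(Q,\Gamma,\delta,\nu,q_0,Z_0)$, where

- $Q$ is a finite set of states, and $q_0\in Q$ is the initial state,
- $\Gamma$ is a finite stack alphabet, and $Z_0\in\Gamma$ is the initial stack content, which is never removed from the bottom,
- $\delta:Q\times(\Sigma\cup\{\lambda\})\times\Gamma\to Q\times\Gamma^*$ is a partial function giving the next state and the replacement for the top stack symbol,
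- $\nu$ assigns an output in $\Sigma^*$ to each move.

All PDT's are deterministic: if $\delta(q,\lambda,Z)$ is defined, then $\delta(q,0,Z)$ and $\delta(q,1,Z)$ are not. The *run* on $\pi$ reads $\pi$ and makes every available $\lambda$-move, including those after the last input bit. If it reads all of $\pi$ and terminates, then $T(\pi)$ is its output and $\widehat\delta(\pi)\in Q\times\Gamma^*$ is its final configuration. Otherwise both are undefined. A *finite-state transducer (FST)* is an everywhere defined PDT that has no $\lambda$-moves and never changes its stack.

As in [2, 14], $T$ is *information lossless (IL)* if $T(\pi)$ and the final state determine $\pi$. More generally, let

$$\mathrm{amb}_T(n)=\max_{x\in\Sigma^n,\ \xi\in Q\times\Gamma^*}\bigl|\{\pi \mid T(\pi)=x,\ \widehat\delta(\pi)=\xi\}\bigr|,$$

and define the *loss rate*

$$\mathrm{loss}(T)=\limsup_{n\to\infty}\frac{\log\max\{1,\mathrm{amb}_T(n)\}}{n}\in[0,\infty].$$

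Every IL PDT has loss rate 0.

Let $\mathrm D_T(x)=\min\{|\pi| \mid T(\pi)=x\}$, where $\min\emptyset=\infty$. Fix a binary representation of transducers. For $\alpha\in[0,\infty]$, let $\mathrm D^k_\alpha(x)$ be the minimum of $\mathrm D_T(x)$ over PDT's of description length at most $k$ and loss rate at most $\alpha$. Following the form of the definitions in [8], put

$$\mathrm{dec}_\alpha(S)=\lim_{k\to\infty}\liminf_{n\to\infty}\frac{\mathrm D^k_\alpha(S\upharpoonright n)}{n},\qquad \mathrm{Dec}_\alpha(S)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\mathrm D^k_\alpha(S\upharpoonright n)}{n}.$$

Define $\mathrm D^k_{\mathrm{FS}}$ in the same way as $\mathrm D^k_\infty$, but using only FST's.

## 3 Information Loss and Pushdown Decompression

We begin by recalling the finite-state case, in which $\mathrm{Dim}_{\mathrm{FS}}$ denotes finite-state strong dimension. We will need it only to show that our separation is optimal and that our sequence is normal.

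**Theorem 3.1** ([8, Lemma 3.4 and Theorem 3.11]; see also [16]). *For every sequence $S$,*

$$\dim_{\mathrm{FS}}(S)=\lim_{k\to\infty}\liminf_{n\to\infty}\frac{\mathrm D^k_{\mathrm{FS}}(S\upharpoonright n)}n,\qquad \mathrm{Dim}_{\mathrm{FS}}(S)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\mathrm D^k_{\mathrm{FS}}(S\upharpoonright n)}n .$$

*Both identities remain true if only IL FST's are used.*

It is convenient to replace runs by parse trees. Consider a context-free grammar $G$ with rules of the forms $A\to BC$ and $A\to a$, in which every variable occurs in some parse tree and every rule has a cost in $\mathbb N$. The cost of a tree is the total cost of its rules, and $\mathrm D_G(x)$ is the least cost of a parse tree of $x$. We call $G$ a *code grammar* if only $O(2^c)$ strings satisfy $\mathrm D_G(x)\le c$.

The *interval* of a node is the set of positions of the letters below it. A variable is *inner* if, in some parse tree, it labels a node whose interval omits the last letter. A code grammar is *tame* if, for each inner variable $A$, the maximum number of trees with root $A$ and a common yield of length $n$ is at most $2^{o(n)}$.

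**Lemma 3.2.** *Let $T$ be a PDT.*

1. *If $T$ has a nonempty output, then there is a code grammar $G$ with $\mathrm D_G(x)=\mathrm D_T(x)$ for all $x\neq\lambda$. If $\mathrm{loss}(T)=0$, then $G$ is tame.*
2. *If $T$ is IL and everywhere defined, then there is a tame code grammar $G$ with $\mathrm D_G(x)=|T(x)|$ for all $x\ne\lambda$.*

*Proof.* For part 1 we adapt the triple construction [13]. A *closed* variable $[p,Z,q]$ represents a computation from state $p$ that ends in state $q$ on removing $Z$ and everything that replaced it. An *open* variable $[p,Z]$ represents the remainder of a run in which this removal never occurs.

Consider a move from $(p,Z)$ that reads $a\in\Sigma\cup\{\lambda\}$, outputs $w$, enters $r_0$, and replaces $Z$ by $Y_1\cdots Y_k$, with $Y_1$ on top. For all choices of the remaining states, it gives the following rules of cost $|a|$:

$$[p,Z,r_k]\to w\,[r_0,Y_1,r_1]\cdots[r_{k-1},Y_k,r_k],$$

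$$[p,Z]\to w\,[r_0,Y_1,r_1]\cdots[r_{i-2},Y_{i-1},r_{i-1}]\,[r_{i-1},Y_i]\qquad(1\le i\le k).$$

Rules from different moves are kept distinct. Add $[p,Z]\to\lambda$, of cost 0, whenever $(p,Z)$ has no $\lambda$-move. Parse trees from $[q_0,Z_0]$ correspond bijectively to inputs $\pi$ on which $T$ is defined, with yield $T(\pi)$ and cost $|\pi|$.

Give each terminal its own closed variable. Split long right sides using fresh variables for their suffixes, placing the cost on the first rule, and call a fresh variable open if its suffix ends in an open variable and closed otherwise. Call the resulting grammar $G'$. Open variables occur only on the rightmost branch of a parse tree. Changing the subtree below a closed variable does not change the final configuration.

Now let $G$ have the rule $A\to BC$ whenever $A\Rightarrow^*A'$ in $G'$ and $A'\to BC$ is a rule of $G'$. Let it have the rule $A\to a$ whenever $A\Rightarrow^*a$ in $G'$. Each rule receives the cost of a fixed cheapest such derivation. Delete variables that occur in no parse tree.

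A tree of $G$ expands into a tree of $G'$ with the same yield and cost. A tree of $G'$ with nonempty yield contracts into a tree of $G$ of no greater cost, by retaining the topmost node for each nonempty interval. Hence $\mathrm D_G=\mathrm D_T$ on nonempty strings, and $G$ is a code grammar. Contraction undoes expansion, so expansion is injective.

An inner variable $A$ of $G$ is closed. Substitute, into one fixed parse tree containing $A$, different trees with root $A$ and a common yield of length $n$. This gives different inputs to $T$ with the same final configuration and the same output, of length $n+O(1)$. Thus $G$ is tame if $\mathrm{loss}(T)=0$.

For part 2, let each move generate its input $a$ at cost $|w|$. The grammar is then unambiguous, because $T$ is deterministic. Since $T$ is IL, at most $|Q|2^{c+1}$ strings have cost at most $c$. □

A *context* is a tree with one subtree removed, leaving a labeled *hole*. A *piece* of a parse tree is a subtree, or a context obtained from a subtree, that contains at least one letter. Its letters occupy one or two intervals, called its *windows*, and spell its *text*. The first part of the next lemma is a standard way of cutting a tree.

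**Lemma 3.3.** *Let $G$ be a code grammar.*

1. *Let $L\geq2$ be even. In any parse tree with $N>L$ letters, the letters can be covered by at most $10N/L$ disjoint pieces of at most $L$ letters each.*
2. *There is a constant $\kappa\ge0$ such that, for any prescribed window lengths and any $c$, at most $2^{c+\kappa}$ strings are texts of pieces of cost at most $c$.*

*Proof.* Call a node *heavy* if it has more than $L/2$ letters below it. At most $2N/L$ heavy nodes have no heavy child. Take the subtrees at their children as pieces, giving at most $4N/L$ pieces. Fewer than $2N/L$ nodes have two heavy children, so the nodes with exactly one heavy child form at most $4N/L$ chains.

Cut each chain, together with the light subtrees hanging from it, into contexts, ending a context as soon as it has more than $L/2$ letters. This gives at most $2N/L$ full contexts and at most $4N/L$ remainders, which proves part 1.

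For part 2, fix one way to complete a piece to a parse tree for each possible root label and hole label, including the case of no hole. Once these labels and the lengths on each side of the hole are fixed, distinct texts give distinct strings $x$ with $\mathrm D_G(x)\le c+O(1)$. □

We next isolate the way in which a parse tree can relate the two halves of a string $xy^R$. A *pair* of size $n$ is an element $z=(x,y)$ of $\Sigma^n\times\Sigma^n$. Pairs are concatenated coordinatewise.

A *system* $\mathcal A$ consists of a finite set $V$ and arbitrary languages $X_{AB},Y_{AB}\subseteq\Sigma^*\setminus\{\lambda\}$ for $A,B\in V$. The directed graph $\mathcal A(z)$ has vertices $(A,i,j)$, where $A\in V$ and $0\le i,j\le n$, and edges

$$(A,i,j)\to(B,i',j)\quad\text{if } i<i' \text{ and } x[i..i'-1]\in X_{AB},$$

$$(A,i,j)\to(B,i,j')\quad\text{if } j<j' \text{ and } y[j..j'-1]\in Y_{AB}.$$

The graph $\mathcal A(z'zz'')$ contains a translated copy of $\mathcal A(z)$, which we identify with $\mathcal A(z)$. Coordinates never decrease along a path, so a path meets this copy in a possibly empty subpath.

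The system is *unambiguous* if, in every graph $\mathcal A(z)$, there is at most one path between any two vertices. Finite disjoint unions of unambiguous systems are unambiguous.

A code grammar $G$ defines a system $\mathcal A_G$ on its inner variables. If $B\Rightarrow^*uAv$ for some $u,v\in\Sigma^*$, put

$$X_{AB}=\{w\mid C\Rightarrow^*w\text{ for some rule }A\to CB\},$$

$$Y_{AB}=\{w^R\mid C\Rightarrow^*w\text{ for some rule }A\to BC\}.$$

Otherwise let both languages be empty. The following argument is the easy direction of Wich's criterion for exponential ambiguity [18].

**Lemma 3.4.** *If $G$ is tame, then $\mathcal A_G$ is unambiguous.*

*Proof.* Two different paths from $(A,i,j)$ to $(B,i',j')$ give two contexts deriving $x[i..i'-1]\,B\,y[j..j'-1]^R$ from $A$. By the condition on edges, there is a possibly trivial context with root $B$ and hole $A$. Append it to both.

Nest $k$ of the resulting contexts, choosing freely between the two each time, and fill the hole with a fixed tree. We obtain $2^k$ trees with root $A$ and a common yield of length $\Theta(k)$. They are distinct, since the labels and intervals of the nodes above the final hole determine each chosen path. This contradicts tameness. □

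For the next three lemmas, fix an unambiguous system $\mathcal A$ and an integer $L\ge1$, and let $d=1+|V|(2L+1)^2$.

An *alignment* of a pair $(x,y)$ of size $n$ is a set $M$ of *matches* $(i,j)$, strictly increasing in both coordinates, such that $x[i]=y[j]$ and $L<i,j<n-L$. Its *tube* consists of the vertices $(A,i',j')$ with $|i'-i|\le L$ and $|j'-j|\le L$ for some $(i,j)\in M$. The tube has at most $dn$ vertices, all with coordinates strictly between 0 and $n$. Aligned pairs can be concatenated, and the resulting tube is the disjoint union of their tubes.

A pair $z$ of size $n$ is *$(\epsilon,\theta)$-evasive* if it has an alignment with at least $(1-\epsilon)n$ matches such that no path in $\mathcal A(z)$ has more than $\theta n$ vertices in the tube. Our aim is to find many evasive pairs.

The first ingredient supplies the checkpoints. It is an instance of the existence of small $\epsilon$-nets [12] for systems of unique paths [1], and we include a direct proof.

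**Lemma 3.5.** *Let $D$ be a set of at most $s$ vertices of $\mathcal A(z)$, where $s>0$, and let $0<\tau\le1$. Some set $U\subseteq D$ with $|U|\le8/\tau^3$ meets every path that has at least $\tau s$ vertices in $D$.*

*Proof.* For as long as possible, choose a path containing at least $\tau s/2$ vertices of $D$ that lie on no earlier chosen path. At most $2/\tau$ paths are chosen. Let $t=\lceil\tau^2s/4\rceil$, and put into $U$ every $t$-th vertex of $D$ along each chosen path. Then $|U|\le(2/\tau)(4/\tau^2)$.

A path with at least $\tau s$ vertices in $D$ has more than $\tau s/2$ of them on chosen paths, and hence at least $t$ on a single chosen path. By unambiguity, the two paths coincide between their first and last common vertices. This common subpath contains a vertex of $U$. □

The second ingredient hides an alignment from a bounded number of paths. Suppose that $z,z'$ are pairs, and that $U,U'$ are sets of vertices of $\mathcal A(z),\mathcal A(z')$, respectively. For a pair $g$ of any size, let

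$$R(g)=\{(u,u')\in U\times U'\mid \mathcal A(zgz')\text{ has a path from }u\text{ to }u'\}.$$

The proof below uses the rectangle property familiar from communication complexity, which is applied to grammars in [15]. Choosing a seldom visited diagonal is also a known device; see, for example, the query lower bound in [11].

**Lemma 3.6.** *For every integer $J\geq1$ and $\epsilon\in(0,1)$, there is an integer $m$ such that the following holds for all sufficiently large $n$. Let $z,z'$ have size $n$, let $|U|,|U'|\le J$, and let $\ell$ be a multiple of $m$ with $\sqrt n\le\ell\le n$. Then there are a pair $g^0$ of size $\ell$ and a set $\mathcal G$ of pairs of size $\ell$ such that*

1. *$|\mathcal G|\ge2^{(1-\epsilon/2)\ell}$,*
2. *the members of $\mathcal G$ have a common alignment $M$ with $|M|\ge(1-\epsilon/2)\ell$,*
3. *for all $g\in\mathcal G$ and $(u,u')\in R(g^0)$, some path from $u$ to $u'$ in $\mathcal A(zgz')$ avoids the tube of $M$.*

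*Proof.* Choose an integer $r$ with $(5J^2+1)/r\le\epsilon/4$, and let $m=r^2$ and $h=\ell/m$. All asymptotic estimates below are uniform in $z,z',U,U'$, and $\ell$.

Write a pair of size $\ell$ as $g=(x_1\cdots x_m,\ y_1\cdots y_m)$, with blocks of length $h$. In $\mathcal A(zgz')$, say that a coordinate $i$ is in *zone* $a\in\{1,\dots,m\}$ if $n+(a-1)h\le i<n+ah$. Smaller coordinates are in zone 0, and larger ones are in zone $m+1$. The *cell* of a vertex is the pair of zones of its coordinates. A path visits at most $2m+3\le5m$ cells and never returns to a cell it has left. Its *outline* lists its first and last vertices in each visited cell.

For each $g$ of size $\ell$, record $R(g)$ and the outlines of the at most $J^2$ paths that witness it. There are $n^{O(1)}$ possible records. Fix a most frequent record and a pair $g^0$ that has it. Let $\mathcal B$ be the set of all $g$ of size $\ell$ for which every outline in this record is the outline of a path in $\mathcal A(zgz')$. Then $\mathcal B$ has density at least $n^{-O(1)}\ge 2^{-o(h)}$ among pairs of size $\ell$.

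The recorded outlines visit at most $5J^2m$ cells. For some $s\in\{0,\dots,r-1\}$, at most $5J^2r$ of these have the form $(a,a+s)$. Therefore the set

$$I=\{a\mid 1\le a\le m-s,\ \text{cell }(a,a+s)\text{ is not visited}\}$$

has at least $m-r-5J^2r\ge(1-\epsilon/4)m$ elements.

Membership in $\mathcal B$ is a conjunction of conditions of two kinds. The first asserts that a specified edge exists, and depends on only one of the two strings. The second asserts that a path joins two specified vertices of a visited cell $(a,b)$, and depends on no blocks other than $x_a$ and $y_b$. Thus, for $a\in I$, no condition depends on both $x_a$ and $y_{a+s}$. *When all other blocks are fixed, the values of $(x_a,y_{a+s})$ that give a member of $\mathcal B$ form a product set.*

We now impose, for one $a\in I$ at a time, an equation

$$y_{a+s}=x_a\oplus e_a,$$

where $e_a$ is a fixed string with $o(h)$ ones. We do this so that $\mathcal B$ retains density $2^{-o(h)}$ among the solutions of the equations imposed.

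Suppose that the current density is $\beta=2^{-o(h)}$, and that $a$ has not been treated. The blocks $x_a,y_{a+s}$ occur in no earlier equation. For at least a $\beta/2$ fraction of the permitted settings of the other blocks, the product set $E\times E'$ has density at least $\beta/2$, and hence so do $E$ and $E'$. Define $\rho>0$ by $e^{-\rho^2/(4h)}=\beta^2/8$, so that $\rho=o(h)$.

By concentration, the strings at distance at least $\rho$ from $E'$ have density at most $\beta/4$. So at least a $\beta/4$ fraction of all strings $x_a$ lie in $E$ and are within distance less than $\rho$ of $E'$. There are only $2^{o(h)}$ strings of length $h$ with fewer than $\rho$ ones. Averaging over them, and over the settings of the other blocks, gives a single $e_a$ for which the new density is at least $(\beta^2/8)2^{-o(h)}=2^{-o(h)}$.

After these at most $m$ steps, let $\mathcal G$ consist of the members of $\mathcal B$ that satisfy all the equations. The equations have at least $2^\ell$ solutions, so $|\mathcal G|\ge2^{\ell-o(h)}$. Let $M$ match $x_a[t]$ with $y_{a+s}[t]$ whenever $a\in I$, $L<t<h-L$, and $e_a[t]=0$. Then $|M|\ge|I|(h-o(h))$. This proves parts 1 and 2 for large $n$. The tube of $M$ lies in the unvisited cells $(a,a+s)$ with $a\in I$, which proves part 3. □

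Lemma 3.6 says nothing about paths joining endpoints outside $R(g^0)$. Such paths may exist precisely because $g$ is well aligned. The next lemma, which is the heart of the argument, eliminates them.

**Lemma 3.7.** *Let $\epsilon,\theta\in(0,1)$. For infinitely many $n$, at least $2^{(1-\epsilon)n}$ pairs of size $n$ are $(\epsilon,\theta)$-evasive.*

*Proof.* Call $n$ *$\sigma$-rich* if at least $2^{(1-\epsilon)n}$ pairs of size $n$ are $(\epsilon,\sigma)$-evasive. The pairs $(x,x)$ show that every large $n$ is $d$-rich. We will find $\gamma>0$ and $n_0$, independent of $\sigma$, such that

> if $\sigma\ge\theta$ and $n\geq n_0$ is $\sigma$-rich, then some $n'>n$ is $\sigma/(1+\gamma)$-rich.

Finitely many applications, starting from an arbitrarily large $n$, prove the lemma.

Set

$$\tau=\frac{\theta}{2d},\qquad J=\lceil8/\tau^3\rceil,\qquad F=J^2+1,\qquad K=F2^{J^2},\qquad \Lambda=\lceil4F/\epsilon\rceil.$$

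Take $m$ from Lemma 3.6, and define

$$\ell_t=\Lambda^t\,m\left\lfloor\frac{\tau n}{m\Lambda^K}\right\rfloor\qquad(0\le t\le K).$$

For large $n$, all these numbers lie between $\tau n/(2\Lambda^K)\geq\sqrt n$ and $\tau n$.

Choose any $(\epsilon,\sigma)$-evasive pairs $z_0,\dots,z_F$ of size $n$, with witnessing alignments. By Lemma 3.5, the tube of $z_k$ contains a set $U_k$ of at most $J$ vertices that meets every path having at least $\theta n/2$ vertices in that tube. For $1\le k\le F$, call the place between $z_{k-1}$ and $z_k$ *site $k$*, and define $R_k(g)\subseteq U_{k-1}\times U_k$ as above.

*Choosing a scale.* Consider the collections

$$\mathcal R_{k,t}=\{R_k(g)\mid g\text{ has size at most }\ell_t\}.$$

They are nonempty, nondecreasing in $t$, and have at most $2^{J^2}$ members each. By the choice of $K$, there is $t<K$ with $\mathcal R_{k,t}=\mathcal R_{k,t+1}$ for all $k$. Put $\ell=\ell_{t+1}$.

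Apply Lemma 3.6 at each site $k$ to obtain $g^0_k$ and $\mathcal G_k$. By the choice of $t$, there is a pair $b_k$ of size at most $\ell/\Lambda$ with $R_k(b_k)=R_k(g_k^0)$. For $g\in\mathcal G_k$, let

$$w_k(g)=z_0\,b_1\,z_1\cdots z_{k-1}\,g\,z_k\cdots b_F\,z_F$$

be the pair with $g$ at site $k$ and $b_j$ at each site $j\ne k$. Align it using the alignments of $g$ and of the $z_j$, leaving the $b_j$ unmatched.

*Choosing a site.* We claim that there is a site $k$ such that, for every $g\in\mathcal G_k$, no path in $\mathcal A(w_k(g))$ meets the tube of $g$ and all of $U_0,\dots,U_F$.

Suppose not. For each $k$, choose $g_k\in\mathcal G_k$ and a path $p_k$ in $\mathcal A(w_k(g_k))$ that meets all these sets. Form the single pair

$$w^*=z_0\,g_1\,z_1\,g_2\cdots g_F\,z_F.$$

Fix $k$, and choose vertices $u_j\in U_j$ on $p_k$. They occur in the order $u_0,\dots,u_F$. The subpath from $u_{k-1}$ to $u_k$ lies in $\mathcal A(z_{k-1}g_kz_k)$ and meets the tube of $g_k$. For $j\neq k$, we have

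$$(u_{j-1},u_j)\in R_j(b_j)=R_j(g_j^0),$$

so $\mathcal A(z_{j-1}g_jz_j)$ has a path from $u_{j-1}$ to $u_j$ that avoids the tube of $g_j$.

Joining these paths gives a path in $\mathcal A(w^*)$ from $U_0$ to $U_F$ that meets the tube of $g_k$ and the tube of no other $g_j$. As $k$ varies, we obtain $F>J^2$ distinct paths from $U_0$ to $U_F$. Two of them have the same endpoints, contrary to unambiguity. This proves the claim.

*The improvement.* Fix a site $k$ as in the claim, a pair $g\in\mathcal G_k$, and a path in $\mathcal A(w_k(g))$. If the path avoids the tube of $g$, it has at most $(F+1)\sigma n$ tube vertices. Otherwise it misses some $U_j$. It then has fewer than $\theta n/2$ vertices in the tube of $z_j$, and at most $d\ell\le\theta n/2$ in the tube of $g$. Its total is again at most

$$F\sigma n+\theta n\le(F+1)\sigma n.$$

The size of $w_k(g)$ is $n'=(F+1)n+\ell+\ell'$, where $0\le\ell'\le F\ell/\Lambda\le\epsilon\ell/4$. With $\gamma=\tau/(2\Lambda^K(F+1))$, every path therefore has at most $\sigma n'/(1+\gamma)$ tube vertices. The number of matches is at least

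$$(1-\epsilon)(F+1)n+(1-\epsilon/2)\ell\ \ge\ (1-\epsilon)n'+\epsilon\ell/4. \tag{3.1}$$

Hence $w_k(g)$ is $(\epsilon,\sigma/(1+\gamma))$-evasive.

It remains to count. There are at least $2^{(1-\epsilon)(F+1)n}$ tuples $(z_0,\dots,z_F)$. At least an $n^{-O(1)}$ fraction of them share the same $t$, the same $k$, and the same sizes of the $b_j$. Within this class $n'$ is fixed, and $w_k(g)$ determines both the tuple and $g$. By (3.1), the class produces at least $n^{-O(1)}2^{(1-\epsilon)n'+\epsilon\ell/4}$ pairs. Since $\ell=\Omega(n)$, this is at least $2^{(1-\epsilon)n'}$ for large $n$. □

We can now prove the main theorem.

**Theorem 3.8.** *There is a sequence $S\in\Sigma^\infty$ with the following properties.*

1. *For every $\epsilon>0$, there is an everywhere defined PDT $T$ without $\lambda$-moves such that $\mathrm{loss}(T)\le\epsilon$ and*
$$\limsup_{N\to\infty}\frac{\mathrm D_T(S\upharpoonright N)}N\le\frac12+\epsilon.$$
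2. *For every PDT $T$ with $\mathrm{loss}(T)=0$,*
$$\liminf_{N\to\infty}\frac{\mathrm D_T(S\upharpoonright N)}N\ge1.$$
3. *For every everywhere defined IL PDT $T$,*
$$\liminf_{N\to\infty}\frac{|T(S\upharpoonright N)|}N\ge1.$$

*Proof.* List the tame code grammars, up to renaming of variables, as $G_1,G_2,\dots$. For each $k\ge2$, apply Lemma 3.7 to the disjoint union of $\mathcal A_{G_1},\dots,\mathcal A_{G_k}$, with $L=k$ and $\epsilon=\theta=1/k$. This system is unambiguous by Lemma 3.4. We obtain $n_k\ge k$ and at least $2^{(1-1/k)n_k}$ evasive pairs of size $n_k$.

An alignment is determined by its unmatched positions, so at most $2^{2H(1/k)n_k}$ alignments occur as witnesses. Choose a most frequent one, $M_k$, and let $\mathcal F_k$ be the set of pairs whose evasiveness it witnesses. Let $\Omega_k$ be the set of all pairs of size $n_k$ having $M_k$ as an alignment. Since $|\Omega_k|=2^{2n_k-|M_k|}\le2^{(1+1/k)n_k}$,

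$$|\mathcal F_k|/|\Omega_k|\ge2^{-(2/k+2H(1/k))n_k}. \tag{3.2}$$

Build $S$ in stages $k=2,3,\dots$. Stage $k$ consists of $kn_{k+1}$ *segments* $xy^R$, with each $(x,y)$ drawn independently and uniformly from $\mathcal F_k$. The segment containing position $N$ then has length $o(N)$. We show that part 1 always holds, and that parts 2 and 3 hold with probability 1.

*The lossy decompressor.* For $h\ge2$, let $T_h$ read its input as a list of instructions, executing each when it has been read completely.

- $0a$, where $a\in\Sigma$: output $a$.
- $10u$, where $u\in\Sigma^h$: output $u$ and push it as one stack symbol.
- $11$: pop the top symbol $u$ and output $u^R$. If only $Z_0$ remains, output $0^h$ instead.

Given an output of length $n$, the input is determined by the output positions and types of its at most $n/h$ instructions of the last two kinds, and by an unfinished final instruction. Thus $\mathrm{loss}(T_h)\le H(1/h)+1/h$.

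The alignment $M_k$ consists of at most $2n_k/k+1$ maximal runs of the form $(i,j),(i+1,j+1),\dots$. Cut each run into groups of $h$ matches, discarding the remainder. To produce a segment, push each group while writing $x$, pop it while writing $y^R$, and write all other letters individually. For fixed $h$, there are $o(n_k)$ other letters as $k\to\infty$. So the $2n_k$ letters cost at most $(1+4/h)n_k+o(n_k)$ input bits.

Writing a final incomplete segment letter by letter gives $\mathrm D_{T_h}(S\upharpoonright N)\le(1/2+2/h)N+o(N)$. Taking $h$ large proves part 1.

*The lower bounds.* By Lemma 3.2 and countability, it suffices to fix a tame code grammar $G$ and a rational $\eta>0$, and to show that almost surely

$$\mathrm D_G(S\upharpoonright N)\ge(1-\eta)N-o(N). \tag{3.3}$$

Let $V$ be the set of inner variables of $G$, and now let $L$ denote a large even constant, chosen below. Two positions of $S$ are *twins* if they hold letters matched by $M_k$ in a segment of some stage $k$. This notion does not depend on the random choices. A set of positions, or a piece, is *paired* if it contains a position and its twin.

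Cut any parse tree of $S\upharpoonright N$ as in Lemma 3.3. We first show that only $o(N)$ pieces are paired, uniformly over all such trees.

Consider a complete segment $xy^R$ of a stage $k\ge L$ with $G\in\{G_1,\dots,G_k\}$. Call a node *central* if its interval contains both middle letters of the segment, but neither its first nor its last letter. The central nodes form a chain, and their labels are inner. Associate to each the vertex $(A,i,j)$, where $A$ is its label and $i,j$ count the letters of the segment to its left and right.

A step down the chain is an edge of $\mathcal A_G(x,y)$ unless the child's label derives no string containing the parent's label. After such an exceptional step the parent's label cannot recur, so there are fewer than $|V|$ exceptional steps. The chain thus splits into at most $|V|$ paths, and at most $|V|n_k/k$ of its vertices lie in the tube of $M_k$.

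Suppose that a piece contains twins from this segment. If one window contains both, then it contains the middle of the segment, and at most one piece does so. Otherwise the interval of the piece's root begins fewer than $L$ letters before the first twin and ends fewer than $L$ letters after the second. Both coordinates of every match in $M_k$ exceed $k\ge L$, so this root is central and lies in the tube.

The segment therefore accounts for at most $|V|n_k/k+1$ paired pieces. The finitely many earlier segments and the final incomplete segment account for $o(N)$ more. The total is $o(N)$, as asserted.

We next bound what the unpaired pieces can save. A *layout* partitions the first $N$ positions into at most $10N/L$ sets $f$, each having at most $L$ elements and consisting of one or two windows, with no two of the sets interleaving. It also assigns each set a number $c_f\in\{0,\dots,L\}$. A layout is determined by listing its windows from left to right, giving for each its length, its number, and whether it is a left, right, or sole window. So there are $2^{O(N\log L/L)}$ layouts.

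Say that $f$ is *satisfied* if $c_f=L$, or if the letters of $S$ on $f$ spell the text of some piece with these window lengths and cost at most $c_f$. The *saving* of a layout is

$$\sum_{f\text{ unpaired}}(|f|-c_f).$$

Let $\Pr'$ be the distribution obtained by drawing the segments from $\Omega_k$ instead of $\mathcal F_k$. Under $\Pr'$, the sequence is made of independent fair bits, each written in one position or in two twin positions. The letters on an unpaired set $f$ are therefore uniform, and Lemma 3.3 gives

$$\Pr{}'[f\text{ is satisfied}]\le2^{c_f+\kappa-|f|}.$$

Each independent bit affects at most two sets of a layout. By Finner's inequality, all unpaired sets of a given layout with saving at least $\eta N$ are satisfied with probability at most $2^{5\kappa N/L-\eta N/2}$. Choose $L$ so large that the union of these events, over all such layouts, has $\Pr'$-probability at most $2^{-\eta N/4}$ for large $N$.

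By (3.2), passing to the actual distribution multiplies the probability of an event determined by $S\upharpoonright N$ by at most $2^{o(N)}$. By the Borel-Cantelli lemma, almost surely, for all large $N$, every layout whose sets are all satisfied has saving less than $\eta N$.

The pieces of a parse tree form such a layout if we take $c_f$ to be the smaller of $L$ and the cost of the piece. The paired pieces cover $o(N)$ letters, so the cost of the tree is at least

$$\sum_{f\text{ unpaired}}c_f\ \ge\sum_{f\text{ unpaired}}|f|-\eta N\ \ge\ (1-\eta)N-o(N).$$

This is (3.3). □

The factor of two cannot be improved, because a piece has only two windows. Doty and Nichols [9] raised the analogous question for pushdown gamblers.

**Theorem 3.9.** *For every sequence $S$ and every $\alpha\in[0,\infty]$,*

$$\tfrac12\dim_{\mathrm{FS}}(S)\le\mathrm{dec}_\alpha(S)\le\dim_{\mathrm{FS}}(S),\qquad \tfrac12\mathrm{Dim}_{\mathrm{FS}}(S)\le\mathrm{Dec}_\alpha(S)\le\mathrm{Dim}_{\mathrm{FS}}(S).$$

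*The same bounds hold for the ratios defined using only IL PDT's.*

*Proof.* The upper bounds follow from Theorem 3.1, since an IL FST is an IL PDT.

For the lower bounds, fix a code grammar $G$ and an even $L$. For $1\le|u|\le L$, let $c(u)$ be the smaller of $L$ and the least cost of a piece with at most $L$ letters that spells $u$ in one of its windows. By Lemma 3.3, at most $2(L+1)^22^{c+\kappa}$ strings have $c(u)=c$ when $c<L$, and this is trivially true when $c=L$. Writing $c(u)$ and then an index gives a finite prefix code with lengths $c(u)+O(\log L)$, which an FST can decode.

Cut a cheapest parse tree of $x$ as in Lemma 3.3, and encode its windows from left to right. Each piece is charged at most twice. So, for $|x|>L$, the FST produces $x$ from an input of length at most

$$2\,\mathrm D_G(x)+O(|x|\log L/L).$$

Apply this, through Lemma 3.2, to each of the finitely many PDT's of description length at most $k$. For every $\eta>0$ we obtain $k'$ with $\mathrm D^{k'}_{\mathrm{FS}}(x)\le2\mathrm D^k_\infty(x)+\eta|x|$ for all long $x$. Theorem 3.1 completes the proof. □

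Together, the two theorems determine the value of every rate of loss on our sequence, establishing (1.1).

**Corollary 3.10.** *The sequence $S$ of Theorem 3.8 is normal, and*

$$\mathrm{dec}_\alpha(S)=\mathrm{Dec}_\alpha(S)=\begin{cases}1&\text{if }\alpha=0,\\ 1/2&\text{if }0<\alpha\le\infty.\end{cases}$$

*Proof.* Each $\mathrm D^k_0$ is a minimum over finitely many machines, so Theorem 3.8 gives $\mathrm{dec}_0(S)\ge1$. It also gives $\mathrm{Dec}_\alpha(S)\le1/2$ for $\alpha>0$. Finite-state dimensions are at most 1, so Theorem 3.9 forces $\dim_{\mathrm{FS}}(S)=\mathrm{Dim}_{\mathrm{FS}}(S)=1$ and supplies the remaining inequalities. Finally, a sequence has finite-state dimension 1 exactly when it is normal [4]. □

## References

[1] I. Abraham, D. Delling, A. Fiat, A. V. Goldberg, and R. F. Werneck. VC-dimension and shortest path algorithms. In *ICALP*, 2011.

[2] P. Albert, E. Mayordomo, P. Moser, and S. Perifel. Pushdown compression. In *STACS*, 2008. arXiv:0709.2346.

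[3] V. Becher, O. Carton, and P. A. Heiber. Normality and automata. *Journal of Computer and System Sciences*, 81:1592–1613, 2015.

[4] C. Bourke, J. M. Hitchcock, and N. V. Vinodchandran. Entropy rates and finite-state dimension. *Theoretical Computer Science*, 349:392–406, 2005.

[5] O. Carton and S. Perifel. Deterministic pushdown automata can compress some normal sequences. arXiv:2205.00734.

[6] S. Cifuentes, S. Figueira, A. Bendersky, and M. Moroni. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834.

[7] J. J. Dai, J. I. Lathrop, J. H. Lutz, and E. Mayordomo. Finite-state dimension. *Theoretical Computer Science*, 310:1–33, 2004.

[8] D. Doty and P. Moser. Finite-state dimension and lossy decompressors. arXiv:cs/0609096.

[9] D. Doty and J. Nichols. Pushdown dimension. arXiv:cs/0504047.

[10] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901, 1992.

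[11] E. Gorbachev. Edit distance approximation: subquadratic factor three and Monge approximation schemes. arXiv:2610.01311.

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[13] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[14] E. Mayordomo, P. Moser, and S. Perifel. Polylog space compression, pushdown compression, and Lempel-Ziv are incomparable. arXiv:0903.4101.

[15] S. Mengel and H. Vinall-Smeeth. A lower bound on unambiguous context free grammars via communication complexity. *Proceedings of the ACM on Management of Data*, 3(2), Article 88, 2025.

[16] D. Sheinwald, A. Lempel, and J. Ziv. On encoding and decoding with two-way head machines. *Information and Computation*, 116:128–133, 1995.

[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

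[18] K. Wich. Exponential ambiguity of context-free grammars. In *Developments in Language Theory (DLT 1999)*. World Scientific, 2000.
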